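# Finding d-Separating Sets of Minimum Entropy in Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Acid and de Campos reduced the search for a d-separating set of minimum size to a minimum cut problem. That reduction, like its later refinements, needs the cost of a set to be a sum of node weights. In this paper we replace size by the joint entropy of the set and, more generally, by any monotone submodular cost that obeys the independencies of the dag. We prove that an optimal set can be found with polynomially many evaluations of the cost. For arbitrary monotone submodular costs the same algorithm has an additive error bounded by one conditional mutual information, and the coefficient of this term cannot be lowered. We also solve the problem from data: a set of nearly minimum entropy among those with at most $k$ nodes is found in fixed-parameter time, from a number of cases logarithmic in the size of the network.

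## 1 INTRODUCTION

A belief network usually offers many ways of making two groups of variables independent, and some are much cheaper than others. Theorem 1 of (Acid-Campos 1996) shows that a d-separating set with the fewest variables is a minimum separating set in the moral graph of an ancestral set, and so is obtained from a maximum flow. Those authors interpret this set as the least information that breaks the dependence. They warn that they do not mean information in Shannon's sense, and they propose the size of the state space as a finer measure. Here we take the word literally: *given two sets of nodes in a belief network, find a set of minimum joint entropy that d-separates them.*

Joint entropy measures the number of bits needed, on average, to record or transmit the separating variables. Unlike a sum of weights, it accounts for the redundancy among them, and the difference can be large. Let $c_0$ be a fair bit with children $c_1,d_1,\dots,c_m,d_m$, all copies of it. Let $a_i$ have parents $c_i,d_i$ and differ from them with probability $1/4$. Let the $a_i$ be the parents of $x$, and the $c_i,d_i$ ($i\ge1$) the parents of $y$. A set that d-separates $x$ and $y$ must contain, for each $i$, either $a_i$ or both $c_i$ and $d_i$. Size, state space and the sum of marginal entropies therefore all select $\{a_1,\dots,a_m\}$, whose entropy exceeds $0.8m$ bits. The parents of $y$ have a joint entropy of one bit.

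Later algorithms allow restrictions on the nodes and general additive weights (Tian-Paz-Pearl 1998, van der Zander et al. 2019). For costs that are only monotone and submodular, Jegelka and Bilmes (2017) showed that polynomially many evaluations cannot approximate a minimum cut within a factor $o(\sqrt{n/\log n})$. They list the minimum-entropy separator as an instance of this general problem that falls under no known special case. Polymatroidal flows (Lawler-Martel 1982) are tractable, but they couple only arcs that meet at a node. To our knowledge, no polynomial algorithm was known for joint entropy, even when entropies are supplied by an oracle.

We obtain the following results.

- The problem is solved exactly, in polynomial time, for every monotone submodular cost that obeys the independencies of the dag (Theorems 1 and 2). Size, additive weights and the entropy of the network are special cases.
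- For any other monotone submodular cost we obtain an additive guarantee whose coefficient is best possible (Theorem 1 and Proposition 4).
- No oracle is needed for Gaussian networks or, up to an arbitrarily small error, for discrete networks with tractable inference (Corollary 1).
- For separating sets of at most $k$ nodes, $O(\log n)$ observed cases and polynomial time suffice, with a degree that does not depend on $k$ (Theorem 3). Exhaustive search would examine about $n^k$ sets.

The starting point is that the entropy of a separating set can be written through the entropies of the two sides it separates, and this expression is submodular. Narasimhan and Bilmes (2004) used a related fact to choose the two sides when the conditioning set is *fixed*. Here the conditioning set is the unknown.

Section 2 fixes the notation and states the results we borrow. Section 3 proves the reduction. Section 4 gives the algorithm, its limits, and its extensions to numerical networks and to databases. Section 5 closes with some open questions.

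## 2 PRELIMINARIES

Let $G=(\mathcal U,\mathcal E)$ be a dag with $n$ nodes. We write $\langle X,Y|S\rangle^d_G$ if $S$ d-separates $X$ and $Y$, and $\langle X,Y|S\rangle^s_M$ for separation in an undirected graph $M$. The smallest ancestral set containing $X$ is $\mathrm{An}(X)$, and $(G_W)^m$ is the moral graph of the subgraph induced by $W$. For disjoint sets we have (Lauritzen et al. 1990)

$$\langle X,Y|S\rangle^d_G\iff\langle X,Y|S\rangle^s_{(G_{\mathrm{An}(X\cup Y\cup S)})^m}.\tag{1}$$

An instance consists of disjoint nonempty sets $X,Y$ and of sets $Z\subseteq O\subseteq\mathcal U\setminus(X\cup Y)$. The nodes in $Z$ must be observed, and only those in $O$ can be. A set $S$ is *admissible* if $Z\subseteq S\subseteq O$ and $\langle X,Y|S\rangle^d_G$. We put

$$W=\mathrm{An}(X\cup Y\cup Z),\qquad M=(G_W)^m .$$

A function $F$ on a lattice is *submodular* if $F(a\wedge b)+F(a\vee b)\le F(a)+F(b)$. A *polymatroid* is a nondecreasing submodular function $f$ on the subsets of $\mathcal U$ with $f(\emptyset)=0$. For disjoint $A,B,S$ let

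$$I_f(A,B|S)=f(A\cup S)+f(B\cup S)-f(S)-f(A\cup B\cup S).$$

By submodularity, this is nonnegative and nondecreasing in $A$ and in $B$. We say that $f$ is *Markov* for $G$ if $I_f(A,B|S)=0$ whenever $\langle A,B|S\rangle^d_G$. The following are Markov polymatroids, as are their nonnegative combinations.

- *Additive costs* with nonnegative weights, for which $I_f$ is identically zero.
- *The entropy* $H(S)$, in bits, of a discrete distribution that factorizes according to $G$. Here $I_H$ is conditional mutual information.
- *The log-determinant* $\log\det\Sigma_S$ of a regular Gaussian distribution that factorizes according to $G$. Here $I_f$ is twice the conditional mutual information. We assume units in which each variable has conditional variance at least $1$ given all the others, which makes the cost nondecreasing.

For an arbitrary discrete distribution $P$, let $\delta(P)$ be the infimum of the Kullback-Leibler divergence $D(P\|Q)$ over the $Q$ that factorize according to $G$. Then

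$$\langle A,B|S\rangle^d_G\ \Longrightarrow\ I_H(A,B|S)\le\delta(P).\tag{2}$$

Indeed, the marginal of $Q$ on $A\cup B\cup S$ is $Q_SQ_{A|S}Q_{B|S}$. The divergence between the marginals of $P$ and $Q$ is therefore $I_H(A,B|S)$ plus three nonnegative divergences, and it is at most $D(P\|Q)$.

We use two algorithmic results.

- *Submodular minimization* (Grötschel et al. 1988, Schrijver 2000). Let $\mathcal D$ be a nonempty family of subsets $D$ of a finite set $\Omega$, specified by conditions of the forms $\omega\in D$, $\omega\notin D$, and $\omega\in D\Rightarrow\omega'\in D$. A submodular function on $\mathcal D$ can be minimized with a number of evaluations and arithmetic operations polynomial in $|\Omega|$. The time is polynomial if its values are rationals of polynomial length.
- *Flow augmentation* (Kim et al. 2022, Theorem 1.2). Consider a directed graph of size polynomial in $n$, with capacities $1$ or $\infty$, two nodes $s,t$, and an integer $k$. In time $2^{O(k^4\log k)}n^{O(1)}$ one can list graphs, each obtained by adding arcs of infinite capacity, with the following property. Every inclusion-minimal set of at most $k$ unit arcs that cuts $s$ from $t$ is a minimum cut in some listed graph.

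## 3 REDUCING d-SEPARATION TO SUBMODULAR MINIMIZATION

The first step confines the search to $M$. It is due to (Acid-Campos 1996, Tian-Paz-Pearl 1998), and we include the short proof.

**Proposition 1** *A set $S$ with $Z\subseteq S\subseteq O\cap W$ is admissible if and only if $\langle X,Y|S\rangle^s_M$. If $S$ is any admissible set, so is $S\cap W$.*

**Proof:** In the first case $\mathrm{An}(X\cup Y\cup S)=W$, and eq. (1) applies. In the second, $M$ is a subgraph of $(G_{\mathrm{An}(X\cup Y\cup S)})^m$. A chain of $M$ from $X$ to $Y$ avoiding $S\cap W$ would thus contradict eq. (1). □

Hence an admissible set exists exactly when $O\cap W$ separates $X$ and $Y$ in $M$. We assume this from now on.

Separating sets are not closed under intersection, so we cannot minimize $f$ over them directly. We record their two sides as well. A *split* of $M$ is a pair $\sigma=(L,R)$ of subsets of $W$ such that every node and every edge of $M$ lies within $L$ or within $R$. Put

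$$A_\sigma=L\setminus R,\qquad S_\sigma=L\cap R,\qquad B_\sigma=R\setminus L .$$

These sets partition $W$ and no edge joins $A_\sigma$ to $B_\sigma$, so $\langle A_\sigma,B_\sigma|S_\sigma\rangle^d_G$ by eq. (1). The split is *admissible* if $X\subseteq A_\sigma$, $Y\subseteq B_\sigma$ and $Z\subseteq S_\sigma\subseteq O$. By Proposition 1, the admissible subsets of $W$ are exactly the sets $S_\sigma$ of admissible splits: given $S$, take as $A_\sigma$ the nodes reachable from $X$ in $M$ without meeting $S$.

Define

$$(L,R)\wedge(L',R')=(L\cap L',R\cup R'),\qquad (L,R)\vee(L',R')=(L\cup L',R\cap R').$$

The next proposition provides a function that is submodular for these operations and differs from the cost by a single information term.

**Proposition 2** *The splits, and also the admissible splits, are closed under $\wedge$ and $\vee$. For every polymatroid $f$, the function*

$$F(\sigma)=f(L)+f(R)-f(W)$$

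*is submodular on the splits, and*

$$F(\sigma)=f(S_\sigma)+I_f(A_\sigma,B_\sigma|S_\sigma).\tag{3}$$

**Proof:** A node or edge that lies within neither $R$ nor $R'$ lies within $L\cap L'$. So $\sigma\wedge\sigma'$ is a split, and by symmetry so is $\sigma\vee\sigma'$. Both operations preserve the conditions $X\cap R=\emptyset$, $Y\cap L=\emptyset$ and $Z\subseteq L\cap R$. Both produce a separating set contained in $S_\sigma\cup S_{\sigma'}$. Hence they preserve admissibility.

Adding the submodular inequalities of $f$ for the pairs $L,L'$ and $R,R'$ gives that of $F$. Eq. (3) is the definition of $I_f$. □

For a Markov cost the last term of eq. (3) vanishes. The Markov condition is in fact exactly the one under which the cost itself is submodular on splits. Jegelka and Bilmes (2017) ask for such a characterization in the case of edge cuts; the following is its counterpart for nodes.

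**Proposition 3** *A polymatroid $f$ is Markov for $G$ if and only if, for every ancestral set $V$, the function $\sigma\mapsto f(S_\sigma)$ is submodular on the splits of $(G_V)^m$.*

**Proof:** Necessity follows from Proposition 2, applied with $V$ in place of $W$.

For sufficiency, suppose $\langle A,B|S\rangle^d_G$ and let $V=\mathrm{An}(A\cup B\cup S)$. By eq. (1) there is a split $\sigma=(L,R)$ with $S_\sigma=S$, $A\subseteq A_\sigma$ and $B\subseteq B_\sigma$. The pair $\tau=(V,V)$ is also a split, with $\sigma\wedge\tau=(L,V)$ and $\sigma\vee\tau=(V,R)$. The assumed inequality reads $f(L)+f(R)\le f(S)+f(V)$. Therefore $0\le I_f(A,B|S)\le I_f(A_\sigma,B_\sigma|S)\le0$. □

We can now state the reduction.

**Theorem 1** *Let $f$ be a polymatroid, and let $\sigma$ minimize the submodular function $F$ over the admissible splits of $(G_{\mathrm{An}(X\cup Y\cup Z)})^m$. Then $S_\sigma$ is admissible, and every admissible split $\tau$ satisfies*

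$$f(S_\sigma)\le f(S_\tau)+I_f(A_\tau,B_\tau|S_\tau).\tag{4}$$

*In particular:*

*(a) If $f$ is Markov for $G$, then $S_\sigma$ has minimum cost among all admissible sets of $G$.*

*(b) If $f$ is the entropy of an arbitrary discrete distribution $P$, then $H(S_\sigma)$ exceeds the minimum over all admissible sets by at most $\delta(P)$.*

**Proof:** By eq. (3), $f(S_\sigma)\le F(\sigma)\le F(\tau)$, which is eq. (4). By Proposition 1 and monotonicity, some optimal admissible set lies in $W$, and it equals $S_\tau$ for an admissible split $\tau$. The last term of eq. (4) is zero in case (a), and at most $\delta(P)$ in case (b) by eq. (2). □

For $f(S)=|S|$, part (a) is the theorem of Acid and de Campos, together with their two extensions. Their preference for the solution nearest to one end also carries over. The minimizers of $F$ are closed under $\vee$, so there is a unique one nearest to $Y$.

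## 4 THE ALGORITHM

We first suppose that the cost can be evaluated exactly. We then remove this assumption in two ways.

### 4.1 THE ALGORITHM FOR A GIVEN COST

We encode splits by the usual node-splitting construction. The directed graph $\vec M$ has nodes $s$, $t$, and $v^+,v^-$ for each $v\in W$. The arc $v^+\to v^-$ has capacity $1$ if $v\in O$, and infinite capacity otherwise. The remaining arcs, all of infinite capacity, are:

- $u^-\to v^+$, whenever $u=v$ or $u$ and $v$ are adjacent in $M$;
- $s\to x^-$ for $x\in X$, and $y^+\to t$ for $y\in Y$;
- $s\to z^+$ and $z^-\to t$ for $z\in Z$.

A *finite cut* is a set $D$ of nodes that contains $s$, omits $t$, and is left by no arc of infinite capacity. The formulas

$$L=\{v: v^+\in D\},\qquad R=\{v: v^-\notin D\}$$

give a bijection between finite cuts and admissible splits. The first group of arcs says that $(L,R)$ is a split, and the other infinite arcs say that it is admissible. Intersection and union correspond to $\wedge$ and $\vee$. The arcs leaving $D$ are the $v^+\to v^-$ with $v\in L\cap R$. We write $F(D)$ and $S_D$ accordingly.

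**Theorem 2** *A set with the properties in Theorem 1 can be found deterministically with polynomially many evaluations of $f$ and arithmetic operations. If $f$ is Markov, it need only be evaluated on admissible sets.*

**Proof:** The finite cuts are specified by $s\in D$, $t\notin D$, and one implication for each infinite arc. Apply submodular minimization to $F$ on this family. In the Markov case $F(D)=f(S_D)$. □

The information term in eq. (4) cannot be reduced by any constant factor. To show this we use the hard instances of (Jegelka-Bilmes 2017), and only add the calculation of that term.

**Proposition 4** *Let $0\le\lambda<1$. Suppose that a randomized algorithm returns, for every polymatroid and with probability at least $1/2$, an admissible set of cost at most $\min_\tau\,[f(S_\tau)+\lambda I_f(A_\tau,B_\tau|S_\tau)]$. Then it makes $2^{\Omega(n)}$ evaluations in the worst case.*

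**Proof:** Let $k$ be even. Let $G$ consist of $k$ directed paths from $x$ to $y$, each with 18 interior nodes of its own, all observable. Choose $T$ by taking one interior node from each path, uniformly and independently. For a set $V$ of interior nodes put

$$f_0(V)=\min\{k,|V|\},\qquad f_T(V)=\min\{k,\ |V\setminus T|+\min(|V\cap T|,k/2)\},$$

and let $x$ and $y$ contribute nothing. Both functions are polymatroids.

If $f_T(V)\ne f_0(V)$, then $|V\cap T|>k/2$ and $|V\setminus T|<k/2$, so $|V|<3k/2$. For a fixed $V$ of this size, $|V\cap T|$ is a sum of independent indicators with mean $\mu<k/12$. It reaches $k/2$ with probability at most

$$\mu^{k/2}/(k/2)!\le(e/6)^{k/2}<2^{-k/2}.$$

Fix the random bits of an algorithm that makes at most $q$ evaluations, and run it on $f_0$. Except with probability $(q+1)2^{-k/2}$, the function $f_T$ agrees with $f_0$ on all its queries and on its output. It then returns the same set on $f_T$. If that set is admissible, it meets all $k$ paths and costs $k$.

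However, $T=S_\tau$ for an admissible split $\tau$, with $f_T(T)=k/2$ and $F(\tau)\le k+k-k$. The promised cost is thus at most $k/2+\lambda k/2<k$. It follows that $(q+1)2^{-k/2}\ge1/2$. □

Nor can submodular minimization be replaced by an easier problem, since the Markov case already contains all of it.

**Proposition 5** *Minimizing a submodular function $g$ on the subsets of $E=\{1,\dots,m\}$ reduces to finding a d-separating set of minimum cost, for a Markov polymatroid, in a dag with $2m+2$ nodes.*

**Proof:** Assume $g(\emptyset)=0$ and put $w_i=\max\{0,g(E\setminus\{i\})-g(E)\}$, so that $g+w$ is a polymatroid. Take the arcs $u_i\to u_j$ for $i<j$, $u_i\to x$, and $u_i\to v_i\to y$. Let

$$f(S)=(g+w)(\{i:u_i\in S\})+w(\{i:v_i\in S\}).$$

The $u_i$ are pairwise adjacent, so they cannot occur on both sides of a d-separation. Hence $f$ is Markov.

The moral graph consists of two cliques joined by the edges $u_i$–$v_i$. Thus $S$ d-separates $x$ and $y$ exactly when it contains $u_i$ or $v_i$ for every $i$. The least cost of such a set with $\{i:u_i\in S\}=T$ is $g(T)+w(E)$. □

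### 4.2 THE EXTENSION TO NUMERICAL NETWORKS

When the input is a network with its parameters, entropies can only be approximated, and the approximations need not be submodular. Adding a small strictly submodular term, a standard device, repairs this.

**Proposition 6** *If $|\hat F-F|\le\eta$ on the finite cuts, then $\hat F(D)-2\eta|D|^2$ is submodular, and any of its minimizers minimizes $F$ within $O(n^2\eta)$.*

**Proof:** For nested $D,D'$ the submodular inequality is an identity. Otherwise

$$|D\cup D'|^2+|D\cap D'|^2-|D|^2-|D'|^2=2\,|D\setminus D'|\,|D'\setminus D|\ge2,$$

so the added term contributes at least $4\eta$, which absorbs the four errors. The last claim follows from $|D|\le2n+1$. □

**Corollary 1** *(a) For a Gaussian network as in Section 2, with rational parameters, an admissible set minimizing $\det\Sigma_S$ can be found exactly in polynomial time.*

*(b) For a discrete network with rational tables, an admissible set whose entropy is within $\varepsilon$ of the minimum can be found, with probability at least $1-1/n$, in time polynomial in the input length and $1/\varepsilon$, given a routine that computes probabilities of evidence.*

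**Proof:** (a) The principal minors of $\Sigma$ are positive rationals of polynomial length. Their logarithms are therefore equal or differ by at least $2^{-\ell}$, with $\ell$ polynomial. Compute logarithms to $\ell+O(\log n)$ binary places and apply Proposition 6.

(b) Let the table entries have at most $\beta$ bits. Every configuration of positive probability then has probability at least $2^{-n\beta}$. Draw cases by forward sampling, and estimate $H(S)$ by the average of $-\log P(S=\mathbf s)$ over them, much as in (Krause-Guestrin 2005). Each term lies in $[0,n\beta]$ and needs one call to the routine. By Hoeffding's inequality, polynomially many cases give error at most $\eta$ for all $2^n$ sets at once, with the required probability. Apply Proposition 6 with $\eta$ a small multiple of $\varepsilon/n^2$. □

Part (b) gives polynomial time, for instance, whenever the moral graph has bounded treewidth.

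Some hypothesis beyond the tables appears necessary. Take two circuits fed with fair bits, whose output entropies differ by at least one bit. Deciding which is smaller is complete for statistical zero knowledge (Goldreich-Vadhan 1999). View the circuits as a belief network, add sets of nodes $O_1,O_2$ that copy their outputs, and let $O=O_1\cup O_2$. Add constant nodes $x,h,y$ and all the arcs $x\to O_1\to h\to O_2\to y$. To keep the tables small, route the arcs into $h$ and $y$ through binary trees of constant nodes. Both $O_1$ and $O_2$ are admissible by eq. (1). Every admissible set contains one of them, since otherwise a directed path from $x$ to $y$ is active. So an error below one bit decides the question.

### 4.3 THE EXTENSION TO DATABASES

Suppose now that we have only the dag and independent cases of the variables in $O$. Entropies can then be estimated only for small sets. Moreover, the factor $n^2$ in Proposition 6 would call for a database of polynomial size. We need a method that evaluates only small sets and amplifies errors by a factor independent of $n$.

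Let $\Lambda\subseteq\{1,\dots,n\}^k$ be nonempty and closed under coordinatewise minimum and maximum. A *cell* is a nonempty intersection of $\Lambda$ with a box. A *box query* returns the least and greatest points of such an intersection, or reports that it is empty.

The next procedure follows the divide-and-conquer search for Monge arrays (Aggarwal-Park 1988). To control the errors we branch very widely. We then use the fact that a join of any number of points is the join of at most $k$ of them.

**Proposition 7** *Let $\varphi$ be submodular on $\Lambda$, and let $|\hat\varphi-\varphi|\le\eta$. With $O(k^2(2k)^kn^2)$ box queries and evaluations of $\hat\varphi$, one can find a point $p$ with $\varphi(p)\le\min\varphi+(2k^2)^k\eta$.*

**Proof:** Let $b=\lceil n^{1/k}\rceil$. We define a procedure $\mathrm{Search}(C_0,j)$ for a cell $C_0$ whose points agree in all coordinates after the $j$-th, and we call $\mathrm{Search}(\Lambda,k)$. If $j=0$ it returns the only point. Otherwise it works in rounds, the first of which has the single cell $C_0$. Each cell $C$ of a round is treated as follows.

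1. List in increasing order the $m$ values that coordinate $j$ takes on $C$. Select those whose rank is a multiple of $\lceil m/b\rceil$. Call them $s_1<\dots<s_h$, where $1\le h\le b$.
2. For each $i$, let $q_i$ be the result of $\mathrm{Search}$, with parameter $j-1$, on the *slice* $\{p\in C:p_j=s_i\}$. Put $u_i=q_1\vee\dots\vee q_i$.
3. Pass to the next round the nonempty sets among
$$\{p\in C:\ u_i\le p\le u_{i+1},\ s_i<p_j<s_{i+1}\},\qquad i=0,\dots,h,$$
where conditions involving the index $0$ or $h+1$ are omitted.

Coordinate $j$ takes fewer than $m/b$ values on each new cell, so there are at most $k$ rounds. Among all the points $q_i$ found, the procedure returns one with the least value of $\hat\varphi$.

*Accuracy.* Let $e_j$ bound the error of $\mathrm{Search}(\cdot,j)$, so that $e_0=0$. Fix a cell $C$, and let $\mu_i$ be the minimum of $\varphi$ on its slice $i$. Suppose $u$ lies in slice $a$, and $a<i$. Then $u\wedge q_i$ lies in slice $a$ and $u\vee q_i$ in slice $i$, so submodularity gives

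$$\varphi(u\vee q_i)-\mu_i\le\varphi(u)-\mu_a+e_{j-1}.$$

The point $u_i$ is the join of $q_i$ and at most $j-1$ earlier points $q_a$, one for each coordinate before the $j$-th. Joining them in increasing order of index, we obtain

$$\varphi(u_i)\le\mu_i+j\,e_{j-1}.\tag{5}$$

Now let $p\in C$ satisfy $s_i<p_j<s_{i+1}$. Put $p'=p\vee u_i$ and $p''=p'\wedge u_{i+1}$, skipping an operation whose index is $0$ or $h+1$. The points $p\wedge u_i$ and $p'\vee u_{i+1}$ lie in slices $i$ and $i+1$. By submodularity and eq. (5),

$$\varphi(p'')\le\varphi(p)+2j\,e_{j-1}.$$

Since $u_i\le u_{i+1}$ and $p''_j=p_j$, the point $p''$ belongs to a cell of the next round.

Start from a minimizer in $C_0$. After at most $k-1$ such moves the point lies in a selected slice, whose $q_i$ is worse than it by at most $e_{j-1}$. The final comparison loses at most $2\eta$. Hence we may take $e_j=2k^2e_{j-1}+2\eta$, which gives $e_k\le(2k^2)^k\eta$.

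*Cost.* Let $\|C\|$ be one plus the difference between the coordinate sums of the greatest and the least point of $C$. The cells that step 3 produces from $C$ are ordered, each lying strictly below the next. So their ranges of coordinate sums are disjoint, and the cells of any one round have total size at most $\|C_0\|$.

Suppose $\mathrm{Search}(C,j-1)$ costs at most $c_{j-1}\|C\|$ for every eligible cell. Treating a cell $C$ then costs at most $(b\,c_{j-1}+O(1))\|C\|$, because $m\le\|C\|$. Thus $c_j\le k(b\,c_{j-1}+O(1))$, and $c_k=O(k(kb)^k)$. Finally, $b^k\le2^kn$ and $\|\Lambda\|\le kn$. □

The separating sets with at most $k$ nodes do not form a lattice. Flow augmentation covers the minimal ones by few lattices, as Kim et al. (2022) did for additive costs, and Proposition 2 lets us search each of them.

**Theorem 3** *Let $P$ be a distribution on $\mathcal U$ whose variables take at most $r$ values. Let $0<\varepsilon\le1$ and $k\ge1$. Suppose that some admissible set has at most $k$ nodes, and let $H_k^*$ be the least entropy of such a set. From*

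$$(2k)^{O(k)}\,r^k\,\varepsilon^{-2}\log n$$

*independent cases of the variables in $O$, and in time $2^{O(k^4\log k)}(nr^k/\varepsilon)^{O(1)}$, one can find an admissible set $S$ with $|S|\le k$ such that, with probability at least $1-1/n$,*

$$H(S)\le H_k^*+\varepsilon+\big((2k^2)^k+1\big)\,\delta(P).$$

*In particular, $H(S)\le H_k^*+\varepsilon$ if $P$ factorizes according to $G$.*

**Proof:** Put $\eta=\varepsilon/((2k^2)^k+2)$.

*Estimates.* Let $S\subseteq O$ with $|S|\le k$, and let $\hat P$ be its empirical distribution in $N$ cases. The entropy of $\hat P$ equals the sample mean of $-\log P(S=\mathbf s)$ minus $D(\hat P\|P_S)$. The sample mean has expectation $H(S)$ and variance $O(r^k/N)$, because $z\log^2z$ is bounded on $[0,1]$. The divergence is bounded by a multiple of the $\chi^2$ divergence, so its expectation is $O(r^k/N)$.

By the inequalities of Chebyshev and Markov, $N=O(r^k/\eta^2)$ cases give error at most $\eta$ with probability $3/4$. Let $\hat H(S)$ be the median over $O(k\log n)$ batches. With probability at least $1-1/n$, we have $|\hat H(S)-H(S)|\le\eta$ for all these sets simultaneously. Assume that this holds.

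*Lattices.* Apply flow augmentation to $\vec M$, and keep the listed graphs whose maximum flow has value $\ell\le k$. In each, decompose a maximum flow into $\ell$ simple paths. The minimum cuts of the augmented graph are closed under union and intersection. Each is a finite cut $D$ of $\vec M$ with $|S_D|=\ell$, and it is left exactly once by each path.

Let $p_i(D)$ be the rank of the leaving arc among the unit arcs of path $i$. The vector $p(D)$ determines $S_D$, and it turns union and intersection into maximum and minimum. Let $\Lambda$ be the set of these vectors, padded with constant coordinates if $\ell<k$.

A bound on $p_i$ forces one node of path $i$ into or out of $D$. The minimum cuts are the sets that contain $s$, omit $t$, and are left by no residual arc. Box queries therefore reduce to graph searches.

*Search.* Define $\varphi(p)=\min\{F(D):p(D)=p\}$, with $F$ formed from $f=H$. If $D$ and $D'$ attain $\varphi(p)$ and $\varphi(p')$, then

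$$\varphi(p\wedge p')+\varphi(p\vee p')\le F(D\cap D')+F(D\cup D')\le\varphi(p)+\varphi(p').$$

So $\varphi$ is submodular. By eqs. (2) and (3),

$$H(S_D)\le\varphi(p(D))\le H(S_D)+\delta(P).$$

Hence $\hat\varphi(p(D))=\hat H(S_D)$ is within $\eta+\delta(P)$ of $\varphi$. Run Proposition 7 in every graph kept, and return the resulting set with the least $\hat H$.

*Correctness.* By Proposition 1 and monotonicity, $H_k^*$ is attained by an inclusion-minimal admissible set $S^*\subseteq W$. Its unit arcs cut $s$ from $t$ in $\vec M$. No proper subset of them does, since the nodes then reachable from $s$ would form a finite cut giving a smaller admissible set. So $S^*=S_D$ for a minimum cut $D$ of one of the graphs kept. The set found in that graph has entropy at most

$$H_k^*+\delta(P)+(2k^2)^k(\eta+\delta(P)),$$

and the final comparison loses at most $2\eta$. □

When no observable variable is nearly determined by its parents, the bound on the size can be dropped.

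**Corollary 2** *Let $P$ factorize according to $G$, with $H(v\,|\,pa(v))\ge\gamma>0$ for every $v\in O$. Let $\kappa$ be the least size of an admissible set. For fixed $\kappa$, $r$ and $\gamma$, an admissible set whose entropy is within $\varepsilon$ of the unrestricted minimum can be found, with probability at least $1-1/n$, in time polynomial in $n$ and $1/\varepsilon$, from $O(\varepsilon^{-2}\log n)$ cases.*

**Proof:** Expand $H(S)$ by the chain rule in a topological order. The term of $v$ is at least the entropy of $v$ given all its predecessors, which is $H(v\,|\,pa(v))$. Hence $H(S)\ge\gamma|S|$. The minimum entropy is at most $\kappa\log r$, so an optimal set has at most $\kappa\log r/\gamma$ nodes. Apply Theorem 3. □

For two nonadjacent nodes, with no restrictions on the set, $\kappa$ is at most the largest number of parents. No assumption about treewidth or inference is involved.

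## 5 CONCLUDING REMARKS

We have extended the reduction of Acid and de Campos from the number of variables to their Shannon information, and to every polymatroid that is Markov for the dag. For additive costs, maximum flow remains the faster method; our gain is in the costs that can be handled. The directions of the arcs were used only to pass to the moral graph. Theorem 1(a) and Theorem 2 therefore also give minimum-entropy separators in undirected Markov networks.

Two questions remain. The factor $2^{O(k^4\log k)}$ in Theorem 3 comes from flow augmentation, and we do not know whether time polynomial in $n$, $r^k$ and $1/\varepsilon$ is possible. We also do not know whether the Gaussian case has a direct algorithm that avoids general submodular minimization.

### References

Acid, S., de Campos, L.M. (1996). An algorithm for finding minimum d-separating sets in belief networks. *Proc. UAI*. arXiv:1302.3549.

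Aggarwal, A., Park, J. (1988). Notes on searching in multidimensional monotone arrays. *Proc. FOCS*.

Goldreich, O., Vadhan, S. (1999). Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *Proc. CCC*.

Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Jegelka, S., Bilmes, J. (2017). Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming* 162. arXiv:1402.0240.

Kim, E.J., Kratsch, S., Pilipczuk, M., Wahlström, M. (2022). Flow-augmentation I: Directed graphs. arXiv:2111.03450; conference version in *Proc. STOC*.

Krause, A., Guestrin, C. (2005). Near-optimal nonmyopic value of information in graphical models. *Proc. UAI*.

Lauritzen, S.L., Dawid, A.P., Larsen, B.N., Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20.

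Lawler, E.L., Martel, C.U. (1982). Computing maximal "polymatroidal" network flows. *Mathematics of Operations Research* 7.

Narasimhan, M., Bilmes, J. (2004). PAC-learning bounded tree-width graphical models. *Proc. UAI*.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B* 80.

Tian, J., Paz, A., Pearl, J. (1998). Finding minimal d-separators. Technical Report R-254, UCLA.

van der Zander, B., Liśkiewicz, M., Textor, J. (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270.
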